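# How Many Failures Does It Take to Learn Step-wise Safety? Time-Homogeneous MDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the episodes in which a learner reaches an unsafe state, in the step-wise safe reinforcement learning model of Xiong, Du and Huang, when the transition kernel is the same at every step. Let there be $S$ states, $A$ actions, horizon $H$, $K$ episodes and $T=KH$ steps. Charging each failure to a newly observed transition gives the bound $S^2A$. We give an efficient algorithm with $\widetilde O(\sqrt T)$ regret that fails in $O(SA\log S\log T)$ episodes in expectation, and never in more than $SA\min\{S,H\}$. It needs no safe action and no lower bound on the transition probabilities. Conversely, regret $K^{3/4}$ without cancellation forces $\Omega(SA\min\{S,H,\log K\})$ failures once $K$ is polynomially large. For safe Markov games with $B$ adversary actions, both logarithms are necessary: the minimax number of failures is $\Theta(SAB\log S\log K)$ when $H\ge S$, $K$ is polynomially large and $B\log_2K\le\sqrt S$.

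## 1 Introduction

A robot that learns without knowing any safe action will sometimes crash. Since every crash means a repair, the number of crashes is a basic cost of learning. Xiong, Du and Huang (2023) introduced a model in which this cost can be studied. A feasible policy must avoid the unsafe states with probability one. The agent must therefore also learn the *potentially unsafe* states, from which safety can no longer be guaranteed.

Their algorithm SUCBVI computes these states from the transitions seen so far. If the unsafe states are known, it fails only in episodes that reveal a new transition. There are at most $S^2AH$ such episodes, or $S^2A$ when the kernel does not depend on the step and the data are pooled. We ask how many failures are really needed in this time-homogeneous case.

Each state-action pair then has a deadline: it is safe exactly when few enough steps remain. There are only $SA$ deadlines, but two difficulties stand in the way of a bound of that order. First, a failure may correct a deadline by a single step, so one pair can cause about $\min\{S,H\}$ failures. Second, the estimated dangerous sets depend on the samples of all pairs, and the agent chooses what to sample from these same estimates. A union bound over all possible sets brings back the factor $S$.

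Our algorithm changes what happens in a state already known to be potentially unsafe, where SUCBVI stops restricting its actions. There we follow a *backup shield* built from part of the data. When the backup shield is breached, it occasionally discards the block of samples responsible. Discarded samples do not enter later shields, and this gives enough independence to control all pairs at once.

Our contributions are as follows.

- We bound the expected number of failures by $O(SA\min\{S,H,\log S\log T\})$. The bound holds for any way of choosing among the permitted actions, and an optimistic choice has $\widetilde O(\sqrt T)$ regret.
- We prove a lower bound that matches within a factor $\log S$. We also show that the best bound independent of $K$ is $\Theta(SA\min\{S,H\})$. Thus the factor $\min\{S,H\}$ can be removed only by allowing growth in $K$.
- For safe Markov games we prove upper and lower bounds that match up to constants in the range stated in the abstract.

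## 2 Related Work

**Step-wise safety.** The violation bound of Xiong et al. (2023) is $\widetilde O(\sqrt{ST}+S^2AH^2)$. The first term pays for noisy costs and is the subject of their violation lower bound. The second pays for unknown transitions and is our subject. It also appears in the bound of Zuo et al. (2026) for state-action costs. Both papers allow step-dependent kernels, which we do not.

**Learned shields.** Shields restrict an agent's actions (Alshiekh et al., 2018). Shperberg et al. (2022) learn one that never repeats a mistake, given feedback that identifies the catastrophic action. Castellano et al. (2021) learn almost-sure safety over an infinite horizon, where there are no deadlines. Their bounds depend on the smallest transition probability.

**Time-homogeneous RL.** With total reward at most one, Zhang et al. (2021) obtain regret $\widetilde O(\sqrt{SAK}+S^2A)$. Zhou et al. (2026) remove the dependence on $H$ at the price of a polynomial additive term. A reduction to these results would inherit their additive terms.

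**Techniques.** We use a leave-one-out argument in the spirit of Agarwal et al. (2020). Counting execution logs against a table of pre-drawn samples follows Moser and Tardos (2010), and Zhang et al. (2024) use a related union bound over sampling schedules. Our regret analysis is the standard one of Jaksch et al. (2010). The waiting state and tree in our hard instances come from Domingues et al. (2021).

## 3 The Safe MDP Model

**Episodic MDP.** The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, a fixed initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. Put
$$\mathcal X=\mathcal S\times\mathcal A,\qquad N=|\mathcal X|,\qquad L=\min\{S,H\}.$$
The successor of $x\in\mathcal X$ has an unknown law $P_x$ that does not depend on the step. In episode $k\le K$ the agent picks a deterministic policy $\pi^k=(\pi^k_h)_{h\le H}$, possibly at random, and observes the resulting $H$ transitions.

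**Safety Constraint.** A cost $c:\mathcal S\to[0,1]$ and a threshold $\tau$ define the unsafe set $\mathcal U=\{s:c(s)>\tau\}$. An episode *fails* if $s_h^k\in\mathcal U$ for some $h\le H$. Let $F(K)$ be the number of failed episodes, and let $C(K)=\sum_{k,h}(c(s_h^k)-\tau)_+$ be the step-wise violation. We assume that $\mathcal U$ is known, except in Corollary 4.3.

**Learning Objective.** A policy is feasible if it fails with probability zero. Let $V^\pi$ be the expected return of $\pi$, and let $V^*$ be the largest expected return of a feasible policy. Define
$$R(K)=\sum_{k\le K}\big(V^*-V^{\pi^k}\big),\qquad R_+(K)=\sum_{k\le K}\big(V^*-V^{\pi^k}\big)_+ .$$
Xiong et al. use $R$. In $R_+$ (Efroni et al., 2020), reward earned by infeasible policies cannot cancel losses in other episodes. Our upper bound holds for both notions, and for MDPs we give a lower bound for each.

## 4 Safe RL with Few Failures

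### 4.1 Assumptions and Problem Features

A *shield* $(\Gamma,Z)$ consists of successor sets $\Gamma(x)\subseteq\mathcal S$ for $x\in\mathcal X$ and a set $Z\subseteq\mathcal S$ of flagged states. Starting from $\mathcal U_{H+1}(\Gamma,Z)=\emptyset$, define
$$
\begin{aligned}
A_h(s;\Gamma,Z)&=\{a:\Gamma(s,a)\cap\mathcal U_{h+1}(\Gamma,Z)=\emptyset\},\\
\mathcal U_h(\Gamma,Z)&=Z\cup\{s:A_h(s;\Gamma,Z)=\emptyset\}.
\end{aligned}\tag{1}
$$
This recursion iterates a single monotone map on subsets of $\mathcal S$, which gives two facts.

- **(F1)** Enlarging $\Gamma$ or $Z$ enlarges each $\mathcal U_h$ and shrinks each $A_h$.
- **(F2)** We have $Z=\mathcal U_H\subseteq\mathcal U_{H-1}\subseteq\dots\subseteq\mathcal U_1$, and this chain is constant from its $S$-th member on.

Let $\Delta(x)$ be the support of $P_x$. Then $\mathcal U_h(\Delta,\mathcal U)$ and $A_h(s;\Delta,\mathcal U)$ are the potentially unsafe states and the safe actions of Xiong et al. We keep their only structural assumption.

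**Assumption 4.1.** A feasible policy exists, that is, $s_1\notin\mathcal U_1(\Delta,\mathcal U)$.

Step $h$ of an episode is a *breach* of the shield $(\Gamma,Z)$ if $s_h\notin\mathcal U_h(\Gamma,Z)$ and $s_{h+1}\in\mathcal U_{h+1}(\Gamma,Z)$.

### 4.2 Algorithm Backup-SUCBVI

The algorithm keeps two shields with the same flagged set $Z^k$. When $\mathcal U$ is known, $Z^k=\mathcal U$.

The *main shield* is $(\Delta^k,Z^k)$, where $\Delta^k(x)$ is the set of all successors of $x$ observed before episode $k$.

For the *backup shield*, each pair $x$ owns a stack of blocks and a buffer, both initially empty. The $i$-th block from the bottom holds $2^i$ observed successors of $x$. If the stack has height $j$, the buffer has capacity $2^{j+1}$. Let $\Gamma^k(x)$ be the set of states in the top block, or $\emptyset$ if $j=0$. The backup shield is $(\Gamma^k,Z^k)$.

The permitted actions are
$$
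\mathcal A^k_h(s)=\begin{cases}
A_h(s;\Delta^k,Z^k)&\text{if } s\notin\mathcal U_h(\Delta^k,Z^k),\\
A_h(s;\Gamma^k,Z^k)&\text{if } s\in\mathcal U_h(\Delta^k,Z^k)\setminus\mathcal U_h(\Gamma^k,Z^k),\\
\mathcal A&\text{otherwise.}
\end{cases}
$$
This set is never empty. Let $n^k(x)$ be the number of visits to $x$ before episode $k$. Let $\hat P^k_x$ be the empirical law of their successors, chosen arbitrarily if $n^k(x)=0$. Set
$$\theta=8\ln(8N),\qquad p=\frac1{24\theta},\qquad \iota=S+\ln(NT),\qquad \alpha^k(x)=H\min\Big\{1,\sqrt{\iota/n^k(x)}\Big\}.$$

**Algorithm 1 (Backup-SUCBVI).** In each episode $k$:

1. **Plan.** Set $V^k_{H+1}=0$. For $h=H,\dots,1$ compute
$$Q^k_h(x)=\min\{H,\ r_h(x)+\hat P^k_xV^k_{h+1}+\alpha^k(x)\},\qquad V_h^k(s)=\max_{a\in\mathcal A^k_h(s)}Q^k_h(s,a),$$
and let $\pi^k_h(s)$ be a maximizer.
2. **Play** $\pi^k$. Record every transition. Also store the successor in the buffer of the pair played, unless that buffer is full.
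3. **Pop.** If the backup shield was breached, let $x$ be the pair played at the first breach. With probability $p$, empty the buffer of $x$ and delete its top block, if it has one.
4. **Push.** Move the contents of every full buffer onto its stack as a new block.
5. **Flag.** If costs are unknown, add states to the flagged set as in Corollary 4.3.

**Theorem 4.2.** Let $\Lambda=\min\{SAL,\ 192\,N\ln(3S)\log_2(4T)\}$. Algorithm 1 satisfies $F(K)\le SAL$ almost surely, and
$$\mathbb E F(K)\le\Lambda,\qquad \mathbb E R_+(K)\le 8H\sqrt{\iota NT}.$$
The bounds on $F(K)$ remain true if Step 1 is replaced by any non-anticipating rule that chooses permitted actions.

The regret is $\widetilde O(HS\sqrt{AT})$. We have not optimized it. For $H\ge S$ it is within the bound $\widetilde O(\sqrt{H^3SAT})$ stated by Xiong et al.

Now suppose, as in their paper, that $c$ is unknown and that each visit to $s$ reveals $c(s)$ plus independent, centered, 1-sub-Gaussian noise. Let $\beta=\ln(2ST^2)$ and $Z^1=\emptyset$. In Step 5, permanently flag each state whose $n\ge1$ cost observations have mean above $\tau+\sqrt{2\beta/n}$.

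**Corollary 4.3.** With noisy costs the regret bound is unchanged, and
$$\mathbb EF(K)\le\Lambda+1+\sum_{s\in\mathcal U}\Big(1+\frac{8\beta}{(c(s)-\tau)^2}\Big).$$
If no episode can visit $\mathcal U$ more than $\kappa$ times, then $\mathbb EC(K)\le\kappa(\Lambda+S)+\sqrt{8\beta\kappa SK}+1$.

One may always take $\kappa=H$. If a crash ends the episode, then $\kappa=1$ and the violation is $\widetilde O(\sqrt{SK}+SA)$, with no polynomial dependence on $H$.

The idea of the analysis is as follows. Call a pair *heavy* if its top block, of size $2^j$, misses one of the backup shield's sets $\mathcal U_h$ of probability above $\theta2^{-j}$. Other pairs cause $O(\theta)$ breaches per buffer in expectation, so they are rarely popped. For a fixed log of operations, each pop of a heavy pair requires an event of probability at most $e^{-\theta}$. These probabilities multiply because a popped block is never used again. Naming an operation costs only $O(\log N)$ bits, so heavy pops are rare too. Pushes therefore dominate the log. Stacks have height at most $\log_2T$, so the log has expected length $O(N\log T)$, and there are $1/p=O(\log N)$ breached episodes per pop.

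When $A>S$, a separate argument for the main shield replaces $\log N$ by $\log S$.

## 5 Lower Bounds

In all lower bounds we assume $S\ge16$, $A\ge2$ and $H\ge2\log_2S$. The agent may know $\mathcal U$, the rewards and $K$. All instances satisfy Assumption 4.1.

**Theorem 5.1.** Let $\rho\ge SAH^2$ and $K\ge32\rho$.

(a) If an algorithm has $\mathbb ER_+(K)\le\rho$ on every MDP, then on some MDP
$$\mathbb EF(K)=\Omega\big(SA\min\{L,\ \ln(K/\rho)\}\big).$$

(b) If it has $\mathbb ER(K)\le\rho$ on every MDP, then on some MDP
$$\mathbb EF(K)=\Omega\Big(SA\min\Big\{L,\ \frac{\ln(K/\rho)}{\ln\ln(K/\rho)}\Big\}\Big).$$

For example, let $K\ge(SAH)^{16}$ and require $\mathbb ER_+(K)\le K^{3/4}$, which Algorithm 1 achieves. The minimax number of failures then lies between $\Omega(SA\min\{L,\log K\})$ and $O(SA\min\{L,\log S\log K\})$.

By (b), if the worst-case regret is $o(K)$, any failure bound independent of $K$ is $\Omega(SAL)$. So for $H\ge S$, the count $S^2A$ of new transitions is optimal among such bounds. By Theorem 4.2, it can be forced only when $T\ge\exp(\Omega(S/\log S))$.

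## 6 Safe Markov Games

### 6.1 Formulation

Xiong et al. also consider a zero-sum game, for which their argument allows $S^2ABH$ failures. At each step an adversary simultaneously picks $b\in\mathcal B$, where $|\mathcal B|=B$, and the agent then observes it. Rewards and transitions depend on $x=(s,a,b)$. We now put $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$ and $N=SAB$, and in (1) we read $\Gamma(s,a)=\bigcup_b\Gamma(s,a,b)$.

Before each episode, both players choose randomized Markov policies based on the history. The term $V^{\pi^k}$ in the regret is the expected return of this pair of policies. The benchmark $V^*$ is the value of the game in which the agent may use only safe actions.

In Step 1, the agent now chooses a distribution $\mu$ on $\mathcal A_h^k(s)$ that maximizes $\min_b\mathbb E_{a\sim\mu}Q^k_h(s,a,b)$, and $V^k_h(s)$ is the maximum. The other steps are unchanged, with triples in place of pairs.

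### 6.2 Results

**Theorem 6.1.** Theorem 4.2 holds against every adversary, with $N=SAB$.

Conversely, let $B\ge2$ and $\rho\ge1$. Let $J,w\ge1$ be integers with $BJw\le L/8$ and $K\ge2^JSAH^2\rho$. If an algorithm has $\mathbb ER_+(K)\le\rho$ for every game and adversary, then for some game and adversary
$$\mathbb EF(K)\ge\tfrac1{64}\,SAB\,J\ln(1+w).$$

Taking $\rho=K^{3/4}$, $J=\lfloor\frac18\log_2K\rfloor$ and $w=\lfloor\sqrt S\rfloor$ gives matching bounds.

**Corollary 6.2.** Suppose $B\ge2$, $H\ge S$, $K\ge(SABH)^{16}$ and $B\log_2K\le\sqrt S$. Among algorithms with worst-case $\mathbb ER_+(K)\le K^{3/4}$, the minimax expected number of failures is
$$\Theta(SAB\log S\log K).$$

The factor $\log K$ counts the scales at which a dangerous transition can be rare. The factor $\log S$ comes from coupon collecting. The adversary reveals the dangerous states one at a time, so at each scale the agent keeps running a risk until it has seen all of them.

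## 7 Conclusion

With a time-homogeneous kernel, the number of failures needed to learn step-wise safety is $SA$ up to logarithmic factors, and growth in $K$ is unavoidable until the count reaches order $SA\min\{S,H\}$. For games we determined the order exactly in the range of Corollary 6.2. For MDPs a factor $\log S$ remains open, with a further factor $\log\log K$ when regret may cancel. We also do not know whether the main shield alone achieves our bound when $A$ is small.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 4.2

The proof covers MDPs and games together, and "pair" means an element of $\mathcal X$. The three lemmas allow any non-anticipating choice of permitted actions, and any nondecreasing, history-dependent sequence $Z^k$ with $Z^1$ fixed.

Define
$$\operatorname{leak}(x;\Gamma,Z)=\max\big\{P_x(\mathcal U_h(\Gamma,Z)):\ 1\le h\le H+1,\ \ \Gamma(x)\cap\mathcal U_h(\Gamma,Z)=\emptyset\big\}.$$
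Let $(\Gamma,Z)$ be either shield of episode $k$. Since $\Gamma^k\subseteq\Delta^k$, (F1) shows that at a state $s\notin\mathcal U_h(\Gamma,Z)$, every permitted action lies in $A_h(s;\Gamma,Z)$. Hence, given the past and the pair $x$ played,
$$\Pr(\text{this step breaches }(\Gamma,Z))\le\operatorname{leak}(x;\Gamma,Z).\tag{2}$$

**Lemma A.1.** Fix $Z$ and all $\Gamma(x')$ with $x'\ne x$. If $\Gamma(x)$ is the set of values of $n$ independent samples from $P_x$, then $\Pr(\operatorname{leak}(x;\Gamma,Z)>\varepsilon)\le e^{-n\varepsilon}$.

*Proof.* Let $\Gamma^-$ be $\Gamma$ with $\Gamma(x)$ replaced by $\emptyset$. Suppose $\Gamma(x)$ misses $\mathcal U_h(\Gamma,Z)$. By (F2) it misses $\mathcal U_{h'}(\Gamma,Z)$ for all $h'\ge h$. Backward induction in (1) then gives $\mathcal U_{h'}(\Gamma,Z)=\mathcal U_{h'}(\Gamma^-,Z)$ for all $h'\ge h$.

So if the leak exceeds $\varepsilon$, the samples miss a member of the fixed chain $(\mathcal U_h(\Gamma^-,Z))_h$ of probability above $\varepsilon$. They then miss the smallest such member, which happens with probability at most $e^{-n\varepsilon}$. ∎

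**Lemma A.2.** The expected number of episodes that breach the backup shield is at most $96N\ln(8N)\log_2(4T)$.

*Proof.* A pair whose stack has height $j$ is *heavy* if its leak for the backup shield exceeds $\theta2^{-j}$, and *light* otherwise. Pairs of height $0$ are light.

Record the operations of Steps 3–5, in order, as a word $W$ in the letters "heavy pop $x$", "light pop $x$", "push $x$" and "flag $s$". The alphabet has at most $4N$ letters. A pop is the first operation after its episode, so the backup shield just before it is the one used in that episode. Let $G(\omega)$ be the number of heavy pops in a word $\omega$. Put $t=\mathbb E|W|$, which is finite.

*Heavy pops.* The pushes and pops of $x$ divide time into *periods* of $x$. For each $x$ and $i\ge1$, draw in advance an infinite row of independent samples from $P_x$. During the $i$-th period of $x$, read its successors in order from row $(x,i)$. This does not change the law of the process.

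Any fixed word $\omega$, together with this table, determines a backup shield after each prefix. The word alone determines the heights and the flagged set. If the $i$-th operation on $x$ is a push to height $j$, the new block consists of the first $2^j$ entries of row $(x,i)$. Distinct blocks therefore come from distinct rows.

For $1\le i\le G(\omega)$, let $E_i$ be the event that the pair named in the $i$-th heavy pop of $\omega$ is heavy just before that letter. If its height is $0$, then $E_i$ is empty. Otherwise, condition on all rows except that of the block being removed. This determines every $E_{i'}$ with $i'>i$. By Lemma A.1, $E_i$ has conditional probability at most $e^{-\theta}$. Applying this for $i=1,2,\dots$ in turn shows that $E_\omega=\bigcap_iE_i$ has probability at most $e^{-\theta G(\omega)}$.

The event $E_W$ always occurs for the realized word $W$. Therefore
$$\mathbb E\big[e^{\theta G(W)}(8N)^{-|W|}\big]\le\sum_\omega\Pr(E_\omega)\,e^{\theta G(\omega)}(8N)^{-|\omega|}\le\sum_{i\ge0}2^{-i}=2.$$
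Jensen's inequality gives $\theta\,\mathbb EG(W)\le t\ln(8N)+\ln2$, so $\mathbb EG(W)\le(t+1)/8$.

*Light pops.* There are at most $|W|+N$ periods. In a period at height $j$, at most $2^{j+1}$ visits have their successor stored in the buffer. Whether a visit is stored, and whether its pair is light, are both known before the successor is drawn. By (2), stored visits to light pairs cause at most $2\theta(t+N)$ breaches in expectation.

An episode with an unstored visit ends with a full buffer, so it adds a letter to $W$. Hence the expected number of episodes whose first breach is at a light pair is at most $2\theta(t+N)+t\le3\theta(t+N)$. Multiplying by $p$, the expected number of light pops is at most $(t+N)/8$.

*Counting.* Let $u$ be the expected number of pops. The two estimates give $u\le(t+N)/4$. The number of pushes is at most the number of pops plus the sum of the final heights. Each height is at most $\log_2T$, and there are at most $S\le N$ flags. Thus $t\le2u+N\log_2(2T)$, and so $u\le\frac12N\log_2(4T)$. The expected number of breached episodes equals $u/p=24\theta u$, which proves the lemma. ∎

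**Lemma A.3.** At most $SAL$ episodes breach the main shield. Their expected number is also at most $3N\ln(4L)\log_2(2T)+4SL\ln S$.

*Proof.* Suppose $(s,a)$ causes a breach at step $h$ of episode $k$, with successor $s'$. Then $\Delta^k(s,a)$ misses $\mathcal U_{h+1}(\Delta^k,Z^k)$, so $s'\notin\Delta^k(s,a)$. In every later episode both sets contain $s'$, by (F1). Hence neither $(s,a,h)$ nor $(s,a,s')$ occurs in a breach of a later episode. This gives the bound $SAL$.

For the second bound, pre-draw one sequence of successors for each $x$. Let *segment* $j$ consist of the entries $2^j,\dots,2^{j+1}-1$, for $0\le j<J:=\lfloor\log_2T\rfloor+1$.

Consider the families $\mathcal F$ formed by all prefixes of $L$ orderings of $\mathcal S$. There are at most $(S!)^L$ of them. For fixed $h$, the sets $\mathcal U_h(\Delta^k,Z^k)$ increase with $k$, and by (F2) only $L$ values of $h$ matter. So in each run, all these sets belong to one such family.

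For fixed $\mathcal F$, put
$$\xi_{x,j}=2^j\max\{P_x(D):D\in\mathcal F\text{ contains no entry of segment } j\text{ of }x\},\qquad \Xi_{\mathcal F}=\sum_{x,j}\xi_{x,j}.$$
The $\xi_{x,j}$ are independent. As in Lemma A.1, a union bound over the $L$ chains gives $\Pr(\xi_{x,j}>y)\le Le^{-y}$. Consequently
$$\mathbb Ee^{\xi_{x,j}/2}\le\int_0^\infty\min\{1,L/v^2\}\,dv=2\sqrt L,$$
and
$$\mathbb E\max_{\mathcal F}\Xi_{\mathcal F}\le2\ln\sum_{\mathcal F}\mathbb Ee^{\Xi_{\mathcal F}/2}\le2SL\ln S+NJ\ln(4L).$$

Call a visit to $x$ *covered* if it reads from segment $j+1$ and segment $j$ was completed before the episode began. This is known before the successor is drawn. At such a visit the leak is at most $2^{-j}\xi_{x,j}$, evaluated at the family of the run. The leaks of all covered visits thus sum to at most $2\max_{\mathcal F}\Xi_{\mathcal F}$.

An episode with an uncovered visit completes a segment, so there are at most $NJ$ such episodes. By (2), the expected number of breached episodes is at most $NJ+2NJ\ln(4L)+4SL\ln S$, which implies the claim. ∎

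**Failures.** If $N\le S^2$, use Lemma A.2 and $\ln(8N)\le2\ln(3S)$. If $N>S^2$, use Lemma A.3 and $SL\le N$. Together with the bound $SAL$, this gives
$$\mathbb E\,\#\{\text{episodes that breach both shields}\}\le\Lambda.\tag{3}$$
Suppose $Z^k\subseteq\mathcal U$. By (F1) and Assumption 4.1, $s_1$ lies outside the set $\mathcal U_1$ of both shields. An episode that visits $Z^k$ therefore breaches both. Taking $Z^k=\mathcal U$ proves the bounds on $F(K)$.

**Regret.** Apply Hoeffding's inequality to every pair, every sample size $n\le T$ and every subset of $\mathcal S$. Outside an event of probability $NT2^Se^{-2\iota}\le1/T$, each empirical law is within $\sqrt{\iota/n}$ of the true law in total variation. Then $|(\hat P^k_x-P_x)V|\le\alpha^k(x)$ for all $V:\mathcal S\to[0,H]$, and so
$$\min\{H,\ r_h(x)+P_xV^k_{h+1}\}\le Q^k_h(x)\le r_h(x)+P_xV^k_{h+1}+2\alpha^k(x).\tag{4}$$

Suppose again that $Z^k\subseteq\mathcal U$. At a state outside $\mathcal U_h(\Delta,\mathcal U)$, every safe action is permitted and leads only to states outside $\mathcal U_{h+1}(\Delta,\mathcal U)$. Backward induction over these states, using the left side of (4), gives $V^k_1(s_1)\ge V^*$.

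Whatever the adversary does, $V_h^k(s)$ is at most the expectation of $Q_h^k$ at the pair played from $s$. Unrolling the right side of (4) yields
$$(V^*-V^{\pi^k})_+\le2\,\mathbb E_k\sum_{h\le H}\alpha^k(x^k_h),$$
where $\mathbb E_k$ conditions on the history and the policies of episode $k$.

At the $i$-th visit to $x$ we have $n^k(x)\ge i-H$. By Cauchy–Schwarz, $\sum_{k,h}\alpha^k(x_h^k)\le H^2N+2H\sqrt{\iota NT}$. Allowing an exceptional event of probability $2/T$, we obtain
$$\mathbb ER_+(K)\le2H^2N+4H\sqrt{\iota NT}+2.$$
If $H^2N\le T$, this is at most $8H\sqrt{\iota NT}$. Otherwise $R_+(K)\le T\le H\sqrt{NT}$. ∎

### A.2 Proof of Corollary 4.3

With probability at least $1-1/T$, for every state and every $n\le T$, the mean of the first $n$ cost observations is within $\sqrt{2\beta/n}$ of the true cost. The complementary event contributes at most $1$ to each expectation. On the good event $Z^k\subseteq\mathcal U$ for all $k$. So the regret proof applies, and (3) bounds the episodes that visit a flagged state.

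For $s\in\mathcal U$, let $n_s$ count the visits to $s$ before the last episode in which $s$ is visited while unflagged, with $n_s=0$ if there is no such episode. The flagging rule gives $n_s(c(s)-\tau)^2\le8\beta$. At most $n_s+1$ episodes visit $s$ while it is unflagged, which proves the bound on $F(K)$.

These visits cause violation at most $\sum_{s\in\mathcal U}(\kappa+\sqrt{8\beta n_s})$. Since $\sum_sn_s\le\kappa K$, this is at most $\kappa S+\sqrt{8\beta\kappa SK}$. Visits to flagged states add at most $\kappa$ for each episode counted in (3). ∎

### A.3 Proof of Theorem 5.1

**A common skeleton.** Choose $d$ with $S/8<2^d\le S/4$, and let $1\le m\le L/8$. At $s_1$, the first action stays in place and the other actions move to the root of a complete binary tree of depth $d$. Inside the tree, the first action moves left and the others move right. A *probe* is a leaf together with an action. There are $n=2^dA$ probes, and $SA/8<n\le SA/4$.

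There is also a chain $u_{m+2}\to\dots\to u_1$, which is followed whatever the actions. The state $u_1$ is absorbing and is the only unsafe state. The reward is $0$ at $s_1$ and in the tree, and $1$ elsewhere. Unused states are safe, absorbing and unreachable.

An episode has *level* $H-h$ if it plays a probe at step $h$, and level $0$ if it plays none. Its return equals its level. An episode of level $\ell$ whose probe leads to $u_i$ fails exactly when $i\le\ell$. Since $H-d-2\ge H/2\ge m+1$, every probe can be played at every level up to $m+1$. Waiting at $s_1$ forever is feasible.

**Instances.** Put $\lambda=2$ in case (a) and $\lambda=2m$ in case (b). Take the largest integer $m\le L/8$ with $32m\lambda^{m-1}\le K/\rho$. The value $m=1$ qualifies, and $m$ is at least a constant times the minimum in the theorem. Define
$$\phi_\ell=\frac{n}{32\rho}\,\lambda^{\ell-m}\quad(1\le\ell\le m),\qquad\phi_\ell=1\quad(\ell>m).$$
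Then $\phi_m\le1/(128H^2)$ and $K\phi_1\ge nm$.

In $M_0$, each probe leads to $u_I$, where the *outcome* $I\in\{1,\dots,m+1\}$ satisfies $\Pr(I\le\ell)=\phi_\ell$. For a probe $x$ and $1\le\ell\le m$, the instance $M_{x,\ell}$ replaces the outcome of $x$ by $\max\{I,\ell+1\}$. In $M_{x,\ell}$ we have $V^*=\ell$, and an episode of level $\ell'>\ell$ fails with probability $\phi_{\ell'}$.

Suppose, for a contradiction, that $\mathbb EF(K)\le nm/16$ on all these instances. Let $\ell_k$ be the level of episode $k$, which is determined by $\pi^k$.

**Low levels are rare.** We claim that
$$\mathbb E_{x,\ell}\,\#\{k:\ell_k<\ell\}\le\frac{n}{16\phi_\ell}.\tag{5}$$
In case (a), the left side is at most $\rho\le n/(32\phi_\ell)$.

In case (b), use $\mathbf 1\{\ell_k<\ell\}\le(\ell-\ell_k)+(\ell_k-\ell)_+$. Every level $\ell'>\ell$ satisfies $\ell'-\ell\le\phi_{\ell'}/(\lambda\phi_\ell)$. For $\ell'\le m$ this is the inequality $i\le\lambda^{i-1}$, and for $\ell'>m$ it follows from $H\lambda\phi_m\le1$. So the left side of (5) is at most
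$$\rho+\frac{\mathbb E_{x,\ell}F(K)}{\lambda\phi_\ell}\le\frac n{32\phi_\ell}+\frac n{32\phi_\ell}.$$

**Each level causes failures in $M_0$.** Fix $\ell\le m$. Call a probe *open* until it first produces an outcome at most $\ell$, at which point it *closes*. Couple $M_0$ and $M_{x,\ell}$ through the same outcomes $I$ and the same internal randomness. They use the same policy in every episode that starts with $x$ open. So (5) also bounds the expected number of episodes in $M_0$ that start with $x$ open and have level below $\ell$.

Call an episode *early* if it starts with more than $n/2$ probes open. Summing the last bound over $x$ and dividing by $n/2$, the expected number of early episodes of level below $\ell$ is at most $n/(8\phi_\ell)$. These episodes contain at most $n/8$ closings in expectation.

An episode of level at least $\ell$ fails with probability at least $\phi_\ell$. So the expected number of such episodes is at most $nm/(16\phi_\ell)$. The expected number of early episodes is therefore at most $3nm/(16\phi_1)<K/4$.

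With probability at least $3/4$, then, some episode is not early, and in that case at least $n/2$ closings occur in early episodes. In expectation, at least $3n/8-n/8=n/4$ closings occur in episodes of level at least $\ell$.

Given the past and the policy, a closing has outcome exactly $\ell$ with probability at least $1-1/\lambda\ge1/2$. Thus the expected number of failed episodes with outcome exactly $\ell$ is at least $n/8$. Summing over $\ell$ gives $\mathbb E_0F(K)\ge nm/8$, a contradiction. Hence some instance has $\mathbb EF(K)>nm/16>SAm/128$. ∎

### A.4 Proof of Theorem 6.1

The upper bound was proved in Section A.1. For the lower bound, use the skeleton of Section A.3 with $m=BJw$.

**The game $M_0$.** Add a safe absorbing state $z$ and *gates* $g_2,\dots,g_{m+1}$, all with reward $1$. The number of states used is at most $S/2+2m+3\le S$. At $g_i$, the adversary's first action *fires* the gate and moves to $u_{i-1}$. Its other actions move to $z$. Landing on a fired gate $g_i$ causes a failure exactly when the level is at least $i$.

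Split the list $m+1,m,\dots,2$ into consecutive groups of size $w$, named in order
$$I_{1,1},\dots,I_{1,J},\ I_{2,1},\dots,I_{B,J}.$$
Let $m_b=\max I_{b,1}$ and $q_j=2^{-j}/(4H\rho)$. A probe played against $b$ leads to $g_i$ with probability $q_j$, for each $j\le J$ and $i\in I_{b,j}$. With the remaining probability, which is at least $1/2$, it leads to $u_{m_b+1}$.

**The adversary.** The *stage* $\sigma_k$ is the largest gate index $i$ such that some probe has not led to $g_i$ before episode $k$. If there is none, put $\sigma_k=0$. The stage never increases. In stage $i\in I_{b,j}$, the adversary plays $b$ at the leaves and fires exactly the gates of index at least $i$. We give such an episode *weight* $q_j$. In stage $0$ the adversary plays arbitrarily, and the weight is $0$.

Let $\Phi$ be the total weight of all episodes. Let $v_k$ be the expected level under the agent's policy in episode $k$. This is also its expected return.

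**The agent must keep up with the stage.** For a probe $x$ and $i\in I_{b,j}$, define $M_{x,i}$ by redirecting the following transitions to $z$:

- all transitions out of gates of index below $i$;
- all transitions of probes played against $b'>b$;
- the transition from $x$ to $g_i$.

In $M_{x,i}$, playing $x$ at level $i$ is safe against every adversary, so $V^*\ge i$.

Run the same adversary in both games. As long as $x$ has not led to $g_i$, the stage is at least $i$. During this time no gate below $i$ is fired, and no $b'>b$ is played at a leaf. The two games can therefore be coupled to agree until $x$ first leads to $g_i$ in $M_0$. The regret bound in $M_{x,i}$ gives
$$\mathbb E_0\sum_k\mathbf 1\{x\text{ has not led to }g_i\text{ before episode }k\}\,(i-v_k)_+\le\rho.$$
Summing over $x$ and $i$ yields $\mathbb E_0\sum_k(\sigma_k-v_k)_+\le nm\rho$.

**Weight forces failures.** In stage $i\in I_{b,j}$, an episode of level $\ell$ fails with probability at least $q_j(\ell-i+1)$. This is trivial for $\ell<i$. For $i\le\ell\le m_b$, each of $g_i,\dots,g_\ell$ is fired and is reached with probability at least $q_j$. For $\ell>m_b$, the failure probability is at least $1/2\ge Hq_j$.

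Averaging over the level, the failure probability is at least $q_j(1-(i-v_k)_+)$. Hence
$$\mathbb E_0F(K)\ge\mathbb E_0\Phi-q_1nm\rho\ge\mathbb E_0\Phi-n/8.\tag{6}$$

**The total weight is large.** Pre-draw the successors of each probe $x$ against each $b$. Let $t_{x,b,j}$ be the number of these draws needed to see every gate with index in $I_{b,j}$. It is a sum of independent geometric variables with parameters $wq_j,\dots,2q_j,q_j$. So $q_jt_{x,b,j}$ has mean $\eta=\sum_{i\le w}1/i$ and variance at most $\eta^2$.

Put $Y=\frac12\sum_{x,b,j}q_jt_{x,b,j}$. Its mean is $\bar y=nBJ\eta/2\le nm$, and Minkowski's inequality gives $\mathbb EY^2\le2\bar y^2$.

If all $K$ episodes have positive stage, then $\Phi\ge Kq_J\ge SAH/4\ge\bar y$.

Otherwise, let $T_{b,j}$ count the episodes whose stage lies in $I_{b,1}\cup\dots\cup I_{b,j}$, with $T_{b,0}=0$. Until the stage drops below $I_{b,j}$, these are the only episodes in which $b$ is played at a leaf. So $T_{b,j}\ge\sum_xt_{x,b,j}$, and summation by parts gives
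$$\Phi=\sum_{b,j}q_j(T_{b,j}-T_{b,j-1})\ge\frac12\sum_{b,j}q_jT_{b,j}\ge Y.$$

In both cases $\Phi\ge\min\{Y,\bar y\}\ge Y-Y^2/(4\bar y)$, so $\mathbb E_0\Phi\ge\bar y/2=nBJ\eta/4$. By (6),
$$\mathbb E_0F(K)\ge\frac{nBJ\eta}8\ge\frac{SAB\,J\ln(1+w)}{64}.\qquad∎$$
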